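# An Approximation Scheme for Consecutive-Block Channel Allocation in SC-FDMA with a Bounded Number of Propagation Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In localized SC-FDMA, each user receives one block of consecutive channels. For arbitrary block utilities, utility maximization admits a 1/2-approximation but, unless P = NP, no approximation scheme. We show that this barrier disappears when each user's signal travels over at most $L$ paths, for any fixed $L$. Amplitudes and delays are arbitrary and user-specific, and rates are additive over channels and concave in the received power. We give a randomized $(1-\varepsilon)$-approximation running in time $\Phi(L,\varepsilon)$ times a fixed polynomial, where $\Phi$ is of tower type. For feasible instances of power or channel minimization, the same algorithm meets a $1-\varepsilon$ fraction of every demand at $1+\varepsilon$ times the optimal cost, using at most an $\varepsilon$ fraction of a second subframe. We also prove that exact optimization is NP-hard for two paths, and that logarithmically many paths exclude an approximation scheme unless P = NP. For some fixed $L$, the second subframe cannot be avoided unless NP has algorithms of running time $n^{O(\log\log n)}$.

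**Keywords:** approximation scheme, channel allocation, multipath propagation, SC-FDMA

## I. INTRODUCTION

Single-carrier frequency-division multiple access (SC-FDMA) is the uplink access scheme of LTE. In its localized form, a user's channels must be adjacent in frequency. Lei, Yuan, Ho, and Sun [1] studied three objectives under this constraint: maximum utility, minimum power, and minimum number of channels. They proved NP-hardness for all three, extending a result of [2] for utility. They also gave a graph labeling algorithm that is exact in polynomial time when the input is user-invariant or channel-invariant. For general fading channels, their evidence of near-optimality is numerical.

The known worst-case guarantees are much weaker than such experiments suggest. Utility maximization is a weighted job interval selection problem, for which ratio $1/2$ is attainable [3], [4]. Constant-factor methods of this kind have been applied to the LTE uplink in [5], [6]. For unit weights, ratio $1-1/e-\varepsilon$ is attainable [7], but there is no approximation scheme unless P = NP [8]. The recent improvements in [9], [10] concern unit weights and one time window per job, and do not apply here.

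These results make no use of how channel gains arise. A radio channel is a superposition of propagation paths [11]. With one path it is flat, which gives the channel-invariant class of [1]. With two paths, the gain may already change abruptly between adjacent channels. To the best of our knowledge, no worst-case ratio above $1/2$ has been published even for that case.

This paper gives an approximation scheme for every fixed number of paths. The contributions are as follows.

- For maximum utility, we obtain ratio $1-\varepsilon$ in randomized time $\Phi(L,\varepsilon)$ times a polynomial of fixed degree (Theorem 11). No assumption is made on fading statistics, delay spread, fade depth, signal-to-noise ratio, or user weights.
- For minimum power and minimum number of channels, we obtain ratio $1+\varepsilon$ on feasible instances, with demands relaxed by a factor $1-\varepsilon$ and an $\varepsilon$ overflow into a second subframe (Theorem 12).
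- We show, under standard complexity assumptions, that the utility scheme can be neither made fully polynomial nor extended to $O(\log N)$ paths on $N$ channels, and that the overflow cannot be removed (Theorems 1, 2, and 4).

The main step is a structural result (Lemma 9). Any packing of short blocks can be randomized so that each user is spread over a constant fraction of all positions, with almost no loss of rate and almost no increase in expected channel load. That density can lead to approximation schemes is known from [12]. Here density is derived from the propagation model, using a standard form of Green's arithmetic regularity lemma [13].

## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

There are $M$ users and $N$ channels, numbered $1,\dots,N$. A *block* is a set of consecutive channels, and its *start* is its first channel. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\|x\|$ be the distance from $x$ to the nearest integer.

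An instance has *$L$ paths* if the noise-normalized gain of each user $i$ on channel $j$ has the form
$$g_i(j)=\Big|\sum_{l=1}^{L}a_{il}\,e(\theta_{il}j)\Big|^2. \tag{1}$$
The amplitudes $a_{il}\in\mathbb C$ and normalized delays $\theta_{il}\in\mathbb R$ are arbitrary. The algorithm needs only the gains and the bound $L$.

Formula (1) defines $g_i(j)\ge0$ for all integers $j$. It expands into a linear combination of $\Lambda=L^2$ sequences $e(\theta j)$. We call these values of $\theta$ the *frequencies* of user $i$.

As in [1], a user transmits with equal power $p$ on all channels of its block $b$. The power is *admissible* if $p\le\min\{P^s,P^u/|b|\}$, where $P^s$ and $P^u$ are the per-channel and per-user limits. The rate is
$$R_i(b,p)=\sum_{j\in b}\varphi_i\big(p\,g_i(j)\big).$$
Each $\varphi_i$ is continuous, nondecreasing, and concave, with $\varphi_i(0)=0$. The weighted Shannon rate $w_i\log(1+x)$ is an example. The utility $u_{ib}$ is the rate at the largest admissible power. We count evaluating a rate, or finding the least power that gives a prescribed rate, as one step.

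**[Max-Utility]** Assign disjoint, possibly empty, blocks $b_i$ to maximize $\sum_i u_{ib_i}$. □

**[Min-Power]** Given demands $d_i>0$, assign disjoint blocks $b_i$ and admissible powers $p_i$ with $R_i(b_i,p_i)\ge d_i$, to minimize $\sum_i|b_i|p_i$. □

**[Min-Channel]** Under the same constraints, minimize $\sum_i|b_i|$. □

For user $i$ at power $p$, a block $b'$ is an *$\varepsilon$-substitute* for $b$ if
$$|b'|\le|b|\quad\text{and}\quad R_i(b',p)\ge(1-\varepsilon)R_i(b,p).$$
Passing to a substitute keeps $p$ admissible and increases neither cost. All accuracy parameters lie in $(0,1)$.

## III. PROBLEM COMPLEXITY

For $L=1$, all three problems are solvable in polynomial time [1, Theorem 6]. This ends at the second path.

**Theorem 1.** *With two paths and weighted Shannon rates, all three problems are NP-hard. Moreover, **Max-Utility** has no fully polynomial approximation scheme unless P = NP.*

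*Proof:* We reduce from 3-Partition [14]. We are given $3m$ integers $n_i\in(B/4,B/2)$, in unary and with sum $mB$. The question is whether they split into triples of sum $B$.

Set $N=mB+m-1$ and $P^u=P^s=1$. Each integer becomes a user with gain 1 on every channel. For each $j_0=k(B+1)$ with $1\le k<m$, add a separator user with $n_i=1$ and gain
$$\big|(1+z^{j-j_0})/2\big|^2,\qquad z=(N+\sqrt{-1})/(N-\sqrt{-1}).$$
This gain is rational. It equals 1 at $j_0$ and is at most $N^2/(N^2+1)$ on every other channel. Note that $\sum_i n_i=N$. A 3-partition exists exactly when every user can receive $n_i$ channels with each separator on its own $j_0$.

The unweighted rate on $n$ channels is at most $\psi(n)=n\ln(1+1/n)$, with $\psi(0)=0$. The function $\psi$ is increasing, and $\psi''(x)=-1/(x(x+1)^2)$. Hence the interval
$$[\psi(n_i+1)-\psi(n_i),\ \psi(n_i)-\psi(n_i-1)]\subset(0,1)$$
has length at least $(N+2)^{-3}$. Choose a rational weight $w_i$ with $1/w_i$ in its middle half. Then $1\le w_i\le4(N+2)^3$. Over integers $n\ge0$, the expression $w_i\psi(n)-n$ has its unique maximum at $n_i$, with margin $\Omega(N^{-3})$.

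At most $N$ channels are allocated, so the utility is at most $U=\sum_iw_i\psi(n_i)$. A 3-partition attains $U$. If none exists, some length is wrong or some separator is misplaced, and the utility is at most $U-\Omega(N^{-3})$. Since $U$ is polynomially bounded, the claims for **Max-Utility** follow.

For the other two problems, use demands $w_i\psi(n_i)$, rounded down by a sufficiently small inverse polynomial. They are feasible exactly when a 3-partition exists. ■

The next two theorems share a gadget with variable and clause users, in the spirit of [1, Theorem 2]. Take a formula with $v$ variables and $m=5v/3$ clauses, in which each clause has three distinct variables and each variable occurs five times. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most $(1-\delta)m$ clauses can be satisfied [15].

Each literal has a *run* of seven consecutive channels: two ends and five inner *seats*. Each occurrence of the literal has its own seat. Runs start at least 100 channels apart. The *targets* of a variable user are the four ends of its two runs. The targets of a clause user are its three seats. Set $P^s=1$ and $P^u=7$, and use the rate function $\log_2(1+x)$.

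The *ideal* gain of a user is 1 on its targets and 0 elsewhere. A block meeting two runs then has rate at most $4\log_2(1+7/95)<1/2$. The following facts result.

1. With ideal gains, a variable user has rate 2 on either of its runs, and never more. Its rate is at most 1 unless its block contains one of these runs.
2. With ideal gains, a clause user has rate 1 on any of its seats, and never more. Its rate is 0 unless its block contains one of these seats.
3. Changing the gains on a block by at most $\eta$ changes its rate by at most $7\eta/\ln2\le11\eta$.

We realize the gains with *bumps*: exponential sums $B_j$ with $B_j(j)=1$ and modulus at most $\rho\le1/4$ on the other relevant channels. A user's gain is the squared modulus of the sum of the bumps at its targets. On the relevant channels it is within $\eta=12\rho$ of the ideal gain. To obtain rational gains, replace each $e(\theta)$ by a rational point of the unit circle within distance $N^{-2}$. In both constructions below, this keeps $B_j(j)=1$ and changes $\rho$ by $O(1/N)$.

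**Theorem 2.** *There are constants $c,\varepsilon_0>0$ such that approximating **Max-Utility** within $1-\varepsilon_0$ is NP-hard for weighted Shannon rates and $L\le c\log N$.*

*Proof:* Use the gadget with $N=200v$. Give weight 5 to variable users and weight 1 to clause users. Let $m^*$ be the largest number of simultaneously satisfiable clauses. We claim that the ideal optimum is $10v+m^*$.

This value is attained by placing each variable user on the run of its false literal, and each satisfied clause on a seat of a true literal. Conversely, given an allocation, set a literal to false if its variable user holds its whole run. A variable user holding neither run loses at least 5, and its two runs can serve at most five clauses. Every other served clause is satisfied. The claim follows.

Choose $\theta_1,\dots,\theta_k$ independently and uniformly from $\{0,1/N,\dots,(N-1)/N\}$, and put $B_j(x)=k^{-1}\sum_le(\theta_l(x-j))$. By Hoeffding's inequality and a union bound, $k=O(\rho^{-2}\log N)$ suffices for $|B_j(x)|\le\rho$ on all channels $x\ne j$. The choice is derandomized by conditional expectations, applied to the exponential moments.

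Each user has at most $4k$ paths. The total user weight is $4m$, so the optimum differs from the ideal one by at most $44\eta m$. Taking $\eta=\delta/200$ leaves a constant relative gap. ■

In particular, ratio $1-\varepsilon_0$ in time $2^{2^{o(L)}}$ times a polynomial would decide 3-SAT in time $2^{n^{o(1)}}$.

For the minimization problems, we need bumps with a constant number of paths.

**Lemma 3.** *For every $n$ there is a set $Z_0$ of $n$ positive integers, at least 100 apart and at most $n^{O(\log\log n)}$, with the following property. For every integer $j$, one can compute two frequencies such that each $z\in Z_0\setminus\{j\}$ satisfies $\|\theta(z-j)\|\ge1/20$ for one of them.*

*Proof:* For a suitable $d=O(\log n)$ with $d\ge50$, greedily choose $n$ nonzero words $(z_0,\dots,z_{d-1})\in\{0,1\}^d$ with $z_0=0$ and pairwise Hamming distance at least $d/4$. Put $q=2d$, and let $Z_0$ consist of the numbers $\sum_kz_kq^k$. Let $j_k$ be the base-$q$ digits of $j\bmod q^d$.

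Suppose first that some digit lies outside $\{0,1\}$, and let $k$ be the lowest such position. For each $a\in\{0,1\}$ we have $a-j_k\not\equiv0\pmod q$, so some integer $c_a\in[1,q]$ satisfies $\|c_a(a-j_k)/q\|\ge1/3$. Take $\theta_a=c_a/q^{k+1}$. If $z_k=a$, then $\theta_a(z-j)$ is within $1/(q-1)$ of $c_a(a-j_k)/q$ modulo 1, which suffices.

Otherwise take $\theta=\sum_k(1-2j_k)q^{-k-1}$. Modulo 1, $\theta q^k$ is within $1/(q(q-1))$ of $(1-2j_k)/q$. If $z$ and $j$ differ in $r$ digits, then $\theta(z-j)$ is within $1/198$ of $r/(2d)$ modulo 1. This suffices when $r\ge d/8$. At most one word has $r<d/8$. If its number $z$ differs from $j$, use $1/(2(z-j))$ as the second frequency. ■

**Theorem 4.** *There is a constant $L_0$ with the following property. Suppose a polynomial-time algorithm, given any feasible $L_0$-path instance of **Min-Power** or **Min-Channel** with Shannon rates, finds disjoint blocks meeting $2/3$ of every demand. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For randomized algorithms, the same holds with $\mathrm{BPTIME}$.*

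*Proof:* Apply Lemma 3 with $n=2v$, and start the runs at the elements of $Z_0$. Let $Z$ be the union of the runs, and let $N=\max Z$.

For each channel $j$, collect the 14 frequencies given by the lemma for $j,j-1,\dots,j-6$, and define
$$B_j(x)=\prod_\theta\Big(\frac{1+e(\theta(x-j))}{2}\Big)^k.$$
This sum has at most $(k+1)^{14}$ terms, and $|B_j(x)|\le\cos^k(\pi/20)$ on $Z\setminus\{j\}$. Fix a constant $k$ such that $11\eta\le0.1$.

For each channel $j\notin Z$, add a filler user whose only target is $j$. The demands are 1 for fillers, 1.8 for variable users, and 0.9 for clause users. If the formula is satisfiable, the allocation in the proof of Theorem 2 meets all demands once each filler is placed on its target.

Conversely, suppose $2/3$ of every demand is met. A filler has rate at most 0.1 on any block inside $Z$, so it holds a channel outside $Z$. By counting, the fillers hold all such channels. All other blocks therefore lie inside runs.

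A variable user needs rate $1.2>1.1$, so it holds one of its runs. A clause user needs rate $0.6>0.1$, so it holds one of its seats. Hence the formula is satisfiable. The instance has size $v^{O(\log\log v)}$, and the theorem follows. ■

## IV. A DIFFUSE ROUNDING ALGORITHM

### A. Motivation

A fractional allocation with channel load at most 1 is a convex combination of sets of disjoint blocks. The difficulty is that one such set may contain the same user several times.

Suppose instead that the band is divided into cells, and that each user has only a small mass in each cell. We can then round one cell at a time and rescale the users that remain unserved. The rescaled loads stay concentrated, so almost nothing is lost. This follows the idea of the Rödl nibble [16].

Our diffuse rounding algorithm (DRA) imposes this condition in a linear program. A bounded number of long blocks are treated separately, by a random marking in the style of color coding [17]. Section V proves that these restrictions cost almost nothing under (1).

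### B. Layouts and Linear Programs

Fix a small $\alpha>0$ and an integer $D$. A *layout* divides the band into at most $D$ *cells* of equal length, except that the last may be shorter. It also designates disjoint blocks, each a union of cells, as *slots*. Cells outside the slots are *shared*. There are at most $N3^D$ layouts.

Some users are *marked*. A marked user has a variable $x_{ib}\ge0$ for each slot $b$. An unmarked user has one for each block $b$ contained in a shared cell. The constraints are
$$
\begin{aligned}
\textstyle\sum_bx_{ib}&\le1 &&\text{for each user }i,\\
\textstyle\sum_ix_{ib}&\le1 &&\text{for each slot }b,\\
\textstyle\sum_i\sum_{b\ni j}x_{ib}&\le1+2\alpha &&\text{for each channel }j\text{ of a shared cell},\\
\textstyle\sum_{b\subseteq S}x_{ib}&\le\alpha &&\text{for each user }i\text{ and shared cell }S.
\end{aligned}\tag{2}
$$
For **Max-Utility**, we maximize $\sum u_{ib}x_{ib}$ subject to (2).

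For the minimization problems, we keep only pairs $(i,b)$ on which an admissible power gives rate at least $(1-\alpha)d_i$. Each pair uses the least such power, and $c_{ib}$ denotes its cost. Every such pair also has an overflow variable $o_{ib}\ge0$, regardless of marks and layout. Define the *size* of a block as $s(b)=|b|/N+1/M$. We minimize $\sum c_{ib}(x_{ib}+o_{ib})$ subject to (2) and
$$\sum_b(x_{ib}+o_{ib})=1\ \text{ for each }i,\qquad\sum_{i,b}s(b)\,o_{ib}\le6\alpha. \tag{3}$$

### C. Rounding

The following lemma does not use (1).

**Lemma 5.** *Let $\alpha=(\gamma/5)^8/33$. From any $x$ satisfying (2), one can sample in polynomial time an allocation with*
$$(1-\gamma)x_{ib}\le\Pr[i\text{ receives }b]\le x_{ib}\quad\text{for all }i,b.$$

*Proof:* On marked users and slots, $x$ is a fractional bipartite matching. Sample a matching with exactly these marginals.

For the unmarked users, put $\eta=\gamma/5$ and $y=(1-3\eta)x$. Every channel has $y$-load at most $1-2\eta$. Number the shared cells by $\tau$, let $z_i^\tau\le\alpha$ be the $y$-mass of user $i$ in cell $\tau$, and set
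$$a_i^\tau=1-\sum_{\tau'<\tau}z_i^{\tau'}\ge\eta,\qquad\pi_i^\tau=z_i^\tau/a_i^\tau\le\alpha/\eta.$$
All users are initially *active*. At the beginning of cell $\tau$, let $W_i=1/a_i^\tau$ if $i$ is active, and $W_i=0$ otherwise. Give each pair $(i,b)$ in the cell the weight $y'_{ib}=W_iy_{ib}$, and let $Y(j)$ be the resulting load on channel $j$.

Discard the pairs whose start $j$ has $Y(j)>1-\eta$. Scan the others in order of their starts. For the current pair, let $\lambda$ be the total weight of previously scanned pairs whose blocks contain its start. *Offer* the pair independently with probability
$$y'_{ib}/(1-\lambda)\le\min\{1,\ y'_{ib}/\eta\}.$$
*Accept* an offered pair if no accepted block contains its start. Accepted blocks are disjoint. By induction along the scan, the start is free with probability $1-\lambda$. Hence, given the earlier cells, the pair is accepted with probability exactly $y'_{ib}$.

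A user with an accepted pair receives its first one and retires. Given the earlier cells, this has some probability $\tilde\pi_i\le\pi_i^\tau$. The value $\tilde\pi_i$ is computable by dynamic programming over the end of the last accepted block. Every other active user retires according to a private coin of bias $(\pi_i^\tau-\tilde\pi_i)/(1-\tilde\pi_i)\le\pi_i^\tau$. Thus each active user retires with probability exactly $\pi_i^\tau$. Consequently, $i$ is active at cell $\tau$ with probability $a_i^\tau$, and $\mathbb EW_i=1$.

Retirement requires an offer or a successful coin. Given the earlier cells, these events are independent across users, and have probability at most $2\pi_i^\tau/\eta$ for user $i$. Two distinct active users therefore both stay active with probability at most
$$1-\pi_i^\tau-\pi_k^\tau+\frac{4\pi_i^\tau\pi_k^\tau}{\eta^2}\le(1-\pi_i^\tau)(1-\pi_k^\tau)\Big(1+\frac{16\pi_i^\tau\pi_k^\tau}{\eta^2}\Big).$$
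Since $\sum_\tau\pi_i^\tau\pi_k^\tau\le\alpha/\eta^2$, at every cell we have
$$\mathbb E[W_iW_k]\le\exp(16\alpha/\eta^4)\le1+32\alpha/\eta^4.$$
Also $\operatorname{Var}W_i\le1/\eta$.

The load $Y(j)$ is a combination of the $W_i$, with nonnegative coefficients that are at most $\alpha$ and sum to at most $1-2\eta$. Thus $\operatorname{Var}Y(j)\le33\alpha/\eta^4=\eta^4$. Chebyshev's inequality gives $\Pr[Y(j)>1-\eta]\le\eta^2$.

It follows that $(i,b)$ is accepted with probability at most $y_{ib}$, and at least $(y_{ib}/a_i^\tau)(a_i^\tau-\eta^2)\ge(1-\eta)y_{ib}$. It is offered together with another pair of $i$ in the same cell with probability at most $(y_{ib}/\eta)(\pi_i^\tau/\eta)\le\eta y_{ib}$. Hence $i$ receives $b$ with probability at least $(1-2\eta)y_{ib}\ge(1-\gamma)x_{ib}$. ■

### D. Algorithm Summary

The constants $C_0(\cdot,\cdot)$ and $D(\cdot,\cdot)$ are supplied by Corollary 8 and Lemma 10.

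**Algorithm 1 (DRA).** Set
$$\varepsilon'=\min\Big\{\varepsilon,\frac1{5C_0(L,\varepsilon/2)}\Big\},\quad\gamma=\frac{\varepsilon\varepsilon'}{18},\quad\alpha=\frac{(\gamma/5)^8}{33},\quad D=D(L,\alpha).$$
Repeat the following $\lceil24/(\varepsilon\alpha^D)\rceil$ times, and return the best outcome.

1. Mark each user independently with probability $\alpha$.
2. For every layout whose linear program is feasible, solve the program and round $x$ by Lemma 5. For **Max-Utility**, this gives an outcome. For the minimization problems, continue with Steps 3 and 4.
3. Each unserved user $i$ draws an overflow block $b$ with probability proportional to $\gamma x_{ib}+o_{ib}$. Discard the outcome if these blocks have total size above $\varepsilon'$.
4. Place the overflow blocks in a second subframe, that is, a second copy of the band. Proceed from longest to shortest, replacing each block by a free translate that is an $(\varepsilon/2)$-substitute.

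### E. Algorithm Complexity

Each repetition solves at most $N3^D$ linear programs with $O(MN^2)$ variables. The remaining work per program is polynomial. The running time is therefore $\Phi(L,\varepsilon)$ times a polynomial whose degree is independent of $L$ and $\varepsilon$. The function $\Phi$ is computable, but the regularity argument makes it of tower type.

## V. OPTIMALITY RESULTS

We first show that a block can be shortened slightly at little cost. This is an elementary version of known bounds for sparse exponential sums; see, e.g., [18].

**Lemma 6.** *Let $\kappa(L,\varepsilon)=\varepsilon/(4\Lambda^22^\Lambda)$. Any set of at most $\kappa|b|$ channels of a block $b$ carries at most an $\varepsilon$ fraction of $R_i(b,p)$.*

*Proof:* We may assume $|b|\ge1/\kappa\ge4\Lambda$. Put $S=\lfloor(|b|-1)/(2\Lambda)\rfloor\ge|b|/(4\Lambda)$, and fix $j\in b$. One side of $j$, say the right, contains at least $\Lambda S$ channels of $b$.

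For $1\le s\le S$, the sequence $m\mapsto g_i(j+ms)$ satisfies the linear recurrence with characteristic polynomial $\prod_\theta(X-e(\theta s))$. Its constant coefficient has modulus 1, and the moduli of its coefficients sum to at most $2^\Lambda$. Hence
$$g_i(j)\le2^\Lambda\max_{1\le m\le\Lambda}g_i(j+ms).$$
By concavity, $r(j)=\varphi_i(pg_i(j))$ satisfies $r(j)\le2^\Lambda\sum_{m=1}^\Lambda r(j+ms)$. Summing over $s$ gives $S\,r(j)\le\Lambda2^\Lambda R_i(b,p)$. Thus $r(j)\le\varepsilon R_i(b,p)/(\kappa|b|)$, as required. ■

Next we move blocks. A shift that nearly preserves all phases can still reduce the gain by a large factor in a deep fade. A random multiple of the shift rarely does so.

**Lemma 7.** *For every $L$ and $\varepsilon$, there are a finite set $T$ of positive integers and a positive integer $q$ with the following property. Suppose the integer $s$ satisfies $\|\theta s\|\le1/q$ for every frequency $\theta$ of user $i$. Then, for any $b$ and $p$ and for uniform $t\in T$, the translate $b+ts$ is an $\varepsilon$-substitute for $b$ with probability at least $1-\varepsilon$. Here translates may leave the band.*

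*Proof:* Let $K=\lceil8\Lambda/\varepsilon\rceil$ and $T=\{K^{2k}:0\le k<\lceil2\Lambda/\varepsilon^2\rceil\}$. Fix $j\in b$ with $g_i(j)>0$. Put $P(m)=g_i(j+ms)$, and let $Q$ be the polynomial of degree below $\Lambda$ that agrees with $P$ on $0,\dots,\Lambda-1$. Write $Q(X)=Q(0)\prod_r(1-X/r)$ over its complex roots.

Say that $t$ *spoils* $j$ if some root satisfies $t/K<|r|<Kt$. These ranges are disjoint for different $t\in T$. Hence $j$ is spoiled with probability at most $\varepsilon^2/2$.

If $t$ does not spoil $j$, every root satisfies
$$|1-t/r|\ge1-1/K\quad\text{and}\quad|1-t/r|\ge(1+t/|r|)/2.$$
For $0\le m<\Lambda$ we also have $|1-m/r|\le\Lambda(1+t/|r|)$. Therefore
$$|Q(t)|\ge(1-\varepsilon/8)P(0),\qquad\max_{0\le m<\Lambda}|P(m)|\le(2\Lambda)^\Lambda|Q(t)|. \tag{4}$$

For $z\in\mathbb C^\Lambda$, let $\sum_{m<\Lambda}c_{t,m}(z)X^m$ be the remainder of $X^t$ modulo $\prod_l(X-z_l)$. Each $c_{t,m}$ is a polynomial in $z$. The sum $\sum_mc_{t,m}(z)P(m)$ equals $P(t)$ at $z=(e(\theta s))_\theta$, and equals $Q(t)$ at $z=\mathbf 1$. Choose $q$ so large that
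$$\sum_m|c_{t,m}(z)-c_{t,m}(\mathbf1)|\le(\varepsilon/8)(2\Lambda)^{-\Lambda}$$
whenever $t\in T$ and all $|z_l-1|\le2\pi/q$. This choice depends only on $L$ and $\varepsilon$. By (4), $|P(t)-Q(t)|\le(\varepsilon/8)|Q(t)|$. Since $P(t)\ge0$, every unspoiled channel satisfies $g_i(j+ts)\ge(1-\varepsilon/4)g_i(j)$.

By Markov's inequality, with probability at least $1-\varepsilon$, the spoiled channels carry at most an $\varepsilon/2$ fraction of $R_i(b,p)$. In that case, concavity gives $R_i(b+ts,p)\ge(1-\varepsilon/2)(1-\varepsilon/4)R_i(b,p)$. ■

Put $t^*=\max T$ and $h=q^\Lambda$. Divide $\mathbb R/\mathbb Z$ into $q$ equal arcs. For user $i$, classify the integers $s$ by the arcs containing the values $\theta s$. There are at most $h$ classes. For a finite nonempty set $A$ of integers, let $A_i$ be its largest class. Then $|A_i|\ge|A|/h$, and Lemma 7 applies to every difference of two elements of $A_i$.

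**Corollary 8.** *Let $C_0(L,\varepsilon)=8t^*h$. Let $J$ be an interval of $n$ channels, and let $b\subseteq J$ be a block with $|b|\le n/2$. For any user and power, there is a random translate of $b$ inside $J$ that takes each position with probability at most $C_0/n$, and is an $\varepsilon$-substitute with probability at least $1-\varepsilon$.*

*Proof:* Take $A=[0,n/(4t^*)]\cap\mathbb Z$. Draw $s,s'\in A_i$ and $t\in T$ independently and uniformly. Move $b$ by $t|s-s'|\le n/4$ toward the farther end of $J$. Each displacement has probability at most $2/|A_i|\le C_0/n$, and Lemma 7 applies. ■

Applied separately to each user, this corollary may overload some channels by a large constant factor. The next lemma coordinates the moves.

**Lemma 9.** *For every $L$ and $\varepsilon$, there is $C=C(L,\varepsilon)$ with the following property. Let $J$ be an interval of $n$ channels. Suppose some users hold disjoint blocks $b_i\subseteq J$ with $|b_i|\le n/C$, at given powers. Then there are random blocks $\beta_i\subseteq J$ such that:*

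1. *$\beta_i$ is always an $\varepsilon$-substitute for $b_i$;*
2. *$\sum_i\Pr[j\in\beta_i]\le1+\varepsilon$ for every channel $j$;*
3. *$\Pr[\beta_i\text{ starts at }j]\le C/n$ for all $i$ and $j$.*

*Proof:* Put $\delta=\varepsilon/10$. Take $\kappa,T,t^*,h,C_0$ from the preceding results, with accuracy $\delta$. Define
$$\sigma=\frac{\delta}{8C_0t^*},\qquad\zeta=\frac{\delta^2\kappa}{10C_0h^2}.$$
In Steps 1 and 2, identify $J$ with $\mathbb Z_n$, and normalize inner products and norms by $1/n$.

For a nonempty $A\subseteq[0,\sigma n]\cap\mathbb Z$, let $\mu$ be the law of $t(s-s')$, where $t\in T$ and $s,s'\in A$ are independent and uniform. Define $\mu_i$ in the same way from $A_i$. Then $\mu_i\le h^2\mu$ pointwise. Let
$$F_A(j)=\sum_i\Pr_{x\sim\mu_i}[j\in b_i+x].$$
Since the blocks are disjoint, $0\le F_A\le h^2$.

*Step 1: one test function.* We claim that there is $c>0$, depending only on $L$ and $\varepsilon$, such that every $f:\mathbb Z_n\to[0,1]$ admits a set $A$ with
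$$|A|\ge cn,\qquad\langle F_A-1,f\rangle\le5\zeta. \tag{5}$$
Starting from $\lambda_0=1$, define
$$m_r=\Big\lceil\frac{2\pi t^*}{\zeta\lambda_r}\Big\rceil,\qquad c_r=\sigma\,m_r^{-1/\lambda_r^2},\qquad\lambda_{r+1}=\min\Big\{\frac{\lambda_r}2,\frac{\zeta c_r}{h}\Big\}.$$
Let $r^*=\lceil h^4/\zeta^2\rceil$ and $c=\min_{r<r^*}c_r$.

Write $f(j)=\sum_k\hat f(k)e(kj/n)$, so that $\sum_k|\hat f(k)|^2\le1$. For a given $r$, split $f=f_1+f_2+f_3$ according to whether $|\hat f(k)|$ exceeds $\lambda_r$, lies in $(\lambda_{r+1},\lambda_r]$, or is at most $\lambda_{r+1}$. The middle ranges are disjoint for different $r$. We can therefore fix $r<r^*$ with $\|f_2\|_2\le\zeta/h^2$.

The function $f_1$ has at most $\lambda_r^{-2}$ Fourier coefficients, and their moduli sum to at most $1/\lambda_r$. By the pigeonhole principle, there is $A\subseteq[0,\sigma n]\cap\mathbb Z$ with $|A|\ge c_rn$ such that $\|k(s-s')/n\|\le1/m_r$ for all $s,s'\in A$ and all $k$ occurring in $f_1$.

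For $j\in b_i$, we compare $\mathbb E_{\mu_i}f(j+x)$ with $\mathbb E_\mu f(j+x)$, one part at a time.

- Every shift in the support of $\mu$ changes $f_1$ by at most $2\pi t^*/(m_r\lambda_r)\le\zeta$. The two averages of $f_1$ differ by at most $2\zeta$.
- Since $|\mu_i-\mu|\le h^2\mu$, the two averages of $f_2$ differ by at most $h^2\,\mathbb E_\mu|f_2(j+x)|$.
- For fixed $t$, the numbers $ts$ with $s\in A$ are distinct modulo $n$. Parseval's identity gives
$$\big|\mathbb E_{s,s'\in A_i}f_3(j+t(s-s'))\big|\le\lambda_{r+1}\sum_k\big|\mathbb E_{s\in A_i}e(kts/n)\big|^2=\frac{\lambda_{r+1}n}{|A_i|}\le\zeta.$$
The same bound holds for $A$. The two averages of $f_3$ differ by at most $2\zeta$.

Sum over all $j\in\bigcup_ib_i$ and divide by $n$. The blocks are disjoint and $f\ge0$, so the averages under $\mu$ contribute at most $\langle1,f\rangle$. The errors contribute at most $4\zeta+h^2\|f_2\|_1\le5\zeta$. This proves (5).

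*Step 2: all test functions.* The expression $\langle F_A-1,f\rangle$ is linear in $f$. By the minimax theorem, there is a distribution on sets $A$ with $|A|\ge cn$ such that $F=\mathbb EF_A$ satisfies $\langle F-1,f\rangle\le5\zeta$ for every $f:\mathbb Z_n\to[0,1]$.

Let $O=\{j:F(j)>1+\delta\}$. Taking $f$ to be its indicator gives $|O|\le5\zeta n/\delta$. Since $F\le h^2$,
$$\sum_{j\in O}F(j)\le\frac{\delta\kappa n}{2C_0}. \tag{6}$$

*Step 3: removing the overload.* Set $C=\max\{8C_0/\delta,\ 2(h/c+C_0)\}$. For user $i$, draw $A$ from the distribution of Step 2 and shift $b_i$ according to $\mu_i$. Then delete the first $k$ channels, with $k$ uniform in $\{0,\dots,\lfloor\kappa|b_i|\rfloor\}$.

Reject this draw if its start lies in $O$. Also reject it if fewer than $t^*\sigma n$ channels of $J$ lie on one side of $b_i$. Draws that are kept do not wrap around $J$.

The kept draws have expected load at most $1+\delta$ outside $O$. A kept block containing a channel $j\in O$ starts outside $O$, so it also contains the last channel before $j$ that is outside $O$. The bound $1+\delta$ therefore holds on every channel.

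Let $\rho_i$ be the rejection probability. Because of the random deletion, a draw starts at $j$ with probability at most $\Pr[j\in b_i+x]/(\kappa|b_i|)$, where $x$ is its shift. Counting the blocks near the two ends of $J$ and using (6), we obtain
$$\sum_i\rho_i|b_i|\le2\Big(t^*\sigma+\frac1C\Big)n+\frac1\kappa\sum_{j\in O}F(j)\le\frac{\delta n}{C_0}.$$
Replace each rejected draw by an independent translate of $b_i$ from Corollary 8. This adds expected load at most $(C_0/n)\sum_i\rho_i|b_i|\le\delta$ to each channel.

The resulting block of user $i$ starts at any given channel with probability at most $(h/c+C_0)/n$. By Lemmas 6 and 7 and Corollary 8, it is a $2\delta$-substitute with probability at least $1-2\delta$. Let $\beta_i$ have its law conditioned on this event. Conditioning multiplies probabilities by at most $1/(1-2\delta)\le2$, and $(1+2\delta)/(1-2\delta)\le1+\varepsilon$. All three claims follow. ■

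We can now treat blocks of arbitrary length.

**Lemma 10.** *For every $L$ and $\alpha\le1/2$, there is $D=D(L,\alpha)$ with the following property. Fix an allocation with nonempty blocks $b_i$ and given powers, and weights $w_i\ge0$ of total $w$. Mark users independently with probability $\alpha$. With probability at least $\alpha^D/2$, there are a layout, a set $I_0$ of users of weight at most $3\alpha w$, and a solution $x$ of (2) such that:*

- *$x$ vanishes on $I_0$;*
- *every other allocated user has $\sum_bx_{ib}=1$, supported on $\alpha$-substitutes for $b_i$.*

*Proof:* Let $C=C(L,\alpha)$ and $\kappa=\kappa(L,\alpha)$, and put
$$E=\lceil2C/\alpha\rceil,\quad K=\lceil4E^2/\kappa\rceil,\quad k_0=\lceil1/\alpha\rceil,\quad D=2K^{k_0}.$$
If $N<K^{k_0}$, use cells of one channel and make every $b_i$ a slot. All allocated users are marked with probability at least $\alpha^D$, and the claim holds.

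Otherwise, choose $0\le k<k_0$ such that the users with $N/K^{k+1}<|b_i|\le N/K^k$ have weight at most $\alpha w$. Put these users in $I_0$. Call users with longer blocks *long*, and users with shorter blocks *short*. With $\ell=\lfloor N/K^{k+1}\rfloor\ge1$, short blocks have length at most $\ell$, and long blocks have length above $K\ell$.

Use cells of length $E\ell$. There are at most $D$ of them. From each end of every long block, delete between $E^2\ell$ and $2E^2\ell$ channels so that a union of cells remains, and make it a slot. Since $4E^2\ell\le\kappa|b_i|$, Lemma 6 shows that this slot is an $\alpha$-substitute. Assign it to its user with mass 1.

Every short block lies in a maximal interval $J$ of shared cells. Such an interval has $n\ge E^2\ell\ge C\ell$ channels, so Lemma 9 applies to the short blocks in it.

The interval $J$ has at most $n/(E\ell)$ inner cell boundaries. A random block $\beta_i$ therefore crosses one with probability at most $C/E\le\alpha/2$. It starts in any given cell with probability at most $E\ell\cdot C/n\le\alpha/2$. Let $(x_{ib})_b$ be the law of $\beta_i$ conditioned on crossing no boundary. Its mass in each cell is at most $\alpha$. Each channel has load at most $(1+\alpha)/(1-\alpha/2)\le1+2\alpha$.

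There are at most $D$ long users, so all are marked with probability at least $\alpha^D$. Independently, the marked short users have weight at most $2\alpha w$ with probability at least $1/2$. When both events occur, add the marked short users to $I_0$ and set their variables to zero. ■

**Theorem 11.** *For every $L$-path instance of **Max-Utility**, DRA returns, with probability at least $3/4$, an allocation of utility at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $\Phi(L,\varepsilon)$ times a fixed polynomial in the input size.*

*Proof:* Apply Lemma 10 to an optimal allocation, with $w_i=u_{ib_i}$. With probability at least $\alpha^D/2$, some layout has a linear program of value at least $(1-\alpha)(1-3\alpha)\mathrm{OPT}$.

By Lemma 5, rounding its optimal solution gives expected utility at least $(1-\gamma-4\alpha)\mathrm{OPT}\ge(1-\varepsilon/4)\mathrm{OPT}$. The utility never exceeds $\mathrm{OPT}$. By Markov's inequality, it is at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $3/4$.

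Each repetition thus succeeds with probability at least $3\alpha^D/8$, which gives the claimed overall probability. The running time was bounded in Section IV-E. ■

**Theorem 12.** *Consider a feasible $L$-path instance of **Min-Power** or **Min-Channel**, with optimal one-subframe cost $\mathrm{OPT}$. In the same running time, and with probability at least $3/4$, DRA gives every user one block and an admissible power in one of two subframes, such that:*

1. *the blocks within each subframe are disjoint;*
2. *every user $i$ has rate at least $(1-\varepsilon)d_i$;*
3. *the total cost over both subframes is at most $(1+\varepsilon)\mathrm{OPT}$;*
4. *the second subframe contains at most $\varepsilon M$ users, occupying at most $\varepsilon N$ channels.*

*Proof:* Apply Lemma 10 to an optimal allocation with $w_i=s(b_i)$, so that $w\le2$. Suppose the marking succeeds. Set $o_{ib_i}=1$ for $i\in I_0$. Together with the vector $x$ of the lemma, this satisfies (2) and (3). Substitutes increase neither cost, so the linear program has value at most $\mathrm{OPT}$.

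Now let $(x,o)$ be its optimal solution. By Lemma 5 and (3), user $i$ is unserved in the first subframe with probability at most $\sum_b(\gamma x_{ib}+o_{ib})$. It therefore draws overflow block $b$ with probability at most $\gamma x_{ib}+o_{ib}$.

The expected total cost is thus at most $(1+\gamma)\mathrm{OPT}$. The expected overflow size is at most $\gamma(2+2\alpha)+6\alpha\le3\gamma$. By Markov's inequality, the cost is at most $(1+\varepsilon)\mathrm{OPT}$ and the overflow size is at most $\varepsilon'$ with probability at least
$$1-\frac{1+\gamma}{1+\varepsilon}-\frac{3\gamma}{\varepsilon'}\ge\frac\varepsilon3-\frac\varepsilon6=\frac\varepsilon6.$$

It remains to check that Step 4 succeeds whenever the overflow size is at most $\varepsilon'$. Let $C_0=C_0(L,\varepsilon/2)$. Every overflow block has length at most $\varepsilon'N\le N/2$. By Corollary 8, at least $N/(2C_0)$ of its translates in the band are $(\varepsilon/2)$-substitutes.

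A previously placed block $b'$ is at least as long, so it excludes at most $2|b'|$ translates. In total, at most $2\varepsilon'N<N/(2C_0)$ are excluded. A free substitute therefore exists. It has the same cost, and its rate is at least $(1-\varepsilon/2)(1-\alpha)d_i\ge(1-\varepsilon)d_i$.

Hence every retained outcome satisfies claims 1, 2, and 4. Each repetition produces one that also satisfies claim 3 with probability at least $\varepsilon\alpha^D/12$. All repetitions fail with probability at most $e^{-2}<1/4$. ■

## VI. CONCLUDING REMARKS

The number of propagation paths separates three regimes of **Max-Utility**. One path allows exact optimization [1]. Any fixed number from two upward makes the problem NP-hard but allows an approximation scheme. Logarithmically many paths make some constant accuracy NP-hard.

The following observations describe the scope of the results.

- The algorithmic proofs use only that each gain is a nonnegative sum of boundedly many exponentials. They therefore also cover maximum-ratio combining over any number of receive antennas, provided a user's path delays are common to the antennas.
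- The results concern the additive rate model of [1]. Rates defined through a non-additive effective signal-to-noise ratio are not covered.
- DRA is not a practical scheduler. Its dependence on $L$ is of tower type, whereas Theorem 2 forces only a doubly exponential dependence under the randomized exponential-time hypothesis. Closing this gap remains open.
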